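# The Exact Consistency–Robustness Trade-off for Online Packet Scheduling with Deadlines, down to Robustness √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch that schedules weighted packets with deadlines can profit from a traffic forecast, but it must also survive a wrong one. Liang, Stein and Wei proved that a deterministic $(1+\alpha)$-consistent algorithm has robustness at least $2/(1+\alpha)$, and gave a 1-consistent algorithm with robustness about 3.618. We determine exactly when their lower bound can be attained: it can if and only if $2/(1+\alpha)\ge\sqrt3$. For every $\beta\in[\sqrt3,2]$ we give a $\beta$-robust and $(2/\beta)$-consistent algorithm for arbitrary weights and deadlines. For smaller $\beta$ we prove that no such algorithm exists.

## 1 Introduction

An overloaded network switch must decide, in every time slot, which packet to transmit. Packets differ in value and expire at different times, so the switch has to choose between an urgent packet and a valuable one. With no knowledge of the future, the best deterministic competitive ratio is $\phi\approx1.618$ [7, 13].

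Traffic is often predictable. Liang, Stein and Wei [10] therefore give the algorithm a prediction of the whole input. They measure its *consistency*, the ratio when the prediction is right, and its *robustness*, the ratio for an arbitrary prediction. Their algorithm is 1-consistent and $(2+\phi)$-robust. They also show that consistency times robustness is at least 2.

These results leave the price of a worst-case guarantee unknown. To our knowledge, no published algorithm has both consistency below $\phi$ and robustness at most 2, the ratio of the greedy algorithm. This paper finds the exact price for every robustness of at least $\sqrt3$.

### 1.1 Our results

**The optimal trade-off.** For every $\beta\in[\sqrt3,2]$ there is a deterministic algorithm that is $\beta$-robust and $(2/\beta)$-consistent (Theorem 3.6). The bounds have no additive terms, and each pair is Pareto optimal. For example, relaxing the worst-case ratio from 1.618 to 1.733 permits a ratio of 1.155 on correctly predicted inputs.

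**A sharp threshold.** For $1<\beta<\sqrt3$, every deterministic $\beta$-robust algorithm has consistency at least
$$\frac2\beta+\frac{(2-\beta)(3-\beta^2)}{3\beta(\beta-1)}>\frac2\beta$$
(Theorem 4.2). So $\sqrt3$ is exactly where the optimal trade-off leaves the curve of [10]. We do not determine the trade-off for $\phi\le\beta<\sqrt3$.

### 1.2 Technical overview

Write a packet as (release time, deadline, weight). An optimal schedule for the prediction can be unsafe in two ways.

- For $\{(1,1,\varepsilon),(1,2,1)\}$, it postpones a heavy packet, which an unexpected arrival may then block. The remedy is to *rush* the heavy packet.
- For $\{(1,1,1-\varepsilon),(1,2,1),(2,2,1)\}$, it abandons a good packet to make room for one that may never come. The remedy is to *swap* the abandoned packet back in.

Applying every remedy costs too much. We therefore treat the permitted loss as a budget, scan the slots in order, and apply a remedy only when we can afford it.

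The analysis uses two accounts. The first shows that any violation of robustness is at most the unspent budget minus a sum of nonnegative slot balances. A refused remedy shows that the unspent budget is small. If the adversary exploits the refusal, the balances exceed it. In the remaining cases, the second account proves robustness slot by slot.

Two more ingredients are needed. Some rushes must be prepared in earlier slots, which we do when constructing the initial schedule. Also, when the prediction fails, we need an online algorithm that extracts extra value from the inherited buffer. A competitive ratio alone does not guarantee this.

### 1.3 Related works

**Online packet scheduling with deadlines.** The problem is due to Hajek [7] and Kesselman et al. [9]. The lower bound $\phi$ appears in [1, 4, 7]. Englert and Westermann [5] obtained ratio 1.828, and Veselý, Chrobak, Jeż and Sgall [13] obtained $\phi$.

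Our fallback algorithm is a simplified variant of PlanM from [13]. Plans, substitutes, the form of the selection rule, raising weights to keep levels monotone, and the use of a second feasible set as a potential all come from that paper, which builds on [5]. The guarantee that we need (Lemma 3.1) is different, so we prove it in full.

**Learning-augmented algorithms.** Consistency and robustness go back to [11, 12]. Optimal trade-offs are known for problems such as ski rental [14] and deterministic non-clairvoyant scheduling [2]. The closest work is [10], whose model we use. Hsieh and Liang [8] study FIFO buffers with predictions, allowing an additive loss. Genalti, Azize and Perchet [6] study deadline scheduling when weights must be learned.

## 2 Preliminaries

Time consists of slots $1,2,\dots$. A packet $j=(r_j,d_j,w_j)$ is revealed at slot $r_j$ and can be sent in any slot of its *window* $[r_j,d_j]$. (In [10] this deadline is written $d_j+1$.) At most one packet is sent per slot, and the goal is to maximize the weight sent. We write $w(\cdot)$ for the weight of a packet, set or schedule. A packet is *pending* if it is released, unexpired and unsent. A set is *feasible* if all its packets can be sent in the available slots.

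Fix a total order $\prec$ on packets that refines the order of deadlines. Every feasible set can be scheduled in *canonical order*: each available slot receives the $\prec$-first pending packet of the set.

**Performance metrics.** The algorithm receives a predicted instance $\hat{\mathcal J}$ in advance, and the real instance $\mathcal J$ arrives online. It is $\beta$-robust if $\mathrm{OPT}(\mathcal J)\le\beta\cdot\mathrm{ALG}$ always. It is $(1+\alpha)$-consistent if $\mathrm{OPT}(\mathcal J)\le(1+\alpha)\mathrm{ALG}$ whenever $\mathcal J=\hat{\mathcal J}$.

**Parameters.** Let
$$\kappa=\beta-1,\qquad \delta=2-\beta=1-\kappa,\qquad \lambda=\frac{\delta}{3\kappa}.$$
Except in the lower bounds, $\beta\in[\sqrt3,2]$. Each of the following is equivalent to $\beta^2\ge3$:
$$\kappa^2\ge2\delta,\qquad \kappa-2\delta\ge\kappa\delta,\qquad 1-\beta\delta\ge2\delta,\qquad \beta\kappa-1\ge\delta. \tag{1}$$
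We also use their consequences
$$\delta<1/3,\qquad \kappa(\kappa-\delta)\ge\delta,\qquad \delta^2\le\lambda\le\delta/2. \tag{2}$$

## 3 Algorithms

**Warm up: restarting from a nonempty buffer.** We first describe the algorithm used after the prediction fails.

Let $t$ be the current slot. Fix a horizon no earlier than $t$ or any known deadline, and assume an unlimited supply of weight-zero dummy packets of every deadline. The feasible sets of pending packets form a matroid whose bases fill all slots up to the horizon. The *plan* $P$ is a basis of maximum weight.

A slot $\tau\ge t$ is *tight* if $P$ has $\tau-t+1$ packets with deadline at most $\tau$. Let $\tau^+$ be the first tight slot at or after $\tau$. The *level* of $\tau$ is
$$L(\tau)=\min\{w_j: j\in P,\ d_j\le\tau^+\}.$$
For $j\in P$, let $q_j=L(t)$ if $d_j\le t^+$. Otherwise let $q_j$ be the largest weight of a pending packet $e\notin P$ with $d_j\le d_e^+$.

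> **Algorithm 1: Restart, at slot $t$**
>
> 1. Send a packet $p\in P$ that maximizes $\delta w_p+\kappa q_p$.
> 2. If $d_p>t^+$, let $\rho$ be a packet attaining $q_p$. From now on, treat $\rho$ as having weight $L(d_p)$ and deadline $\min\{d_\rho,d_p\}$.

The *phantom* of a packet $j$ has the same window and weight $\delta w_j$. Phantoms exist only in the analysis.

**Lemma 3.1.** *Start Restart with pending set $B$. Let $A$ be a feasible set made of packets of $B$, their phantoms, and later arrivals. Let $X\subseteq B\setminus A$ be feasible. Then the true weight $G$ sent by Restart satisfies*
$$\beta G\ge w(A)+\kappa\,w(X).$$

The union $A\cup X$ need not be feasible. The proof is in Appendix A.1.

### 3.1 Description of the algorithm

The algorithm has three steps. The first two are offline and use only $\hat{\mathcal J}$. Let $T$ be the last predicted deadline, and add a dummy $(s,s,0)$ for each slot $s\le T$.

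**Step 1: the base schedule.** We build a feasible set $S$, initially empty, and assign to every slot $s$ a packet $o_s$ and a *price* $\pi_s$. An interval $I$ is *full* if it contains the windows of $|I|$ packets of $S$. A slot is *frozen* once it lies in a full interval.

Each packet $y$ has a first event of value $w_y$. If $\lambda w_y>0$, it also has a second event of value $\lambda w_y$. Process the events in nonincreasing order of value.

- *First event.* Add $y$ to $S$ if its window has an unfrozen slot. Otherwise $y$ is an *outsider*.
- *Second event, if $y\in S$.* Find the first slot $s\ge r_y$ that is unfrozen, holds $y$, or holds a packet lighter than $\delta w_y$. If $s$ does not hold $y$ and precedes all triggers created so far, make $s$ a *trigger* with *owner* $y$. If this trigger is unfrozen, *pin* $y$ by shrinking its window to $\{s\}$. Otherwise it is a *light trigger*.

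After each event, take the unassigned packets of $S$ whose windows are now entirely frozen. Assign them to the newly frozen slots in canonical order. The price of these slots is the value of the event.

Outside this construction, "window" means the original window. The packet $y=o_s$ has *own slot* $s$ and price $\pi(y)=\pi_s$. It *waits* at the slots $r_y,\dots,s-1$.

**Lemma 3.2.** *The base schedule $o$ is well defined and has the following properties.*

- **(B1)** *$\pi_s\le w(o_s)$. An outsider weighs at most every price in its window.*
- **(B2)** *If $o_s$ is unpinned, every price in its window is at least $\pi_s$, and $o_s\prec y$ for every $y$ waiting at $s$.*
- **(B3)** *If $y=o_s$ is pinned, then $\pi_s=\lambda w_y$ and no heavier packet waits at $s$. At each slot $v$ where $y$ waits, $\pi_v\ge\lambda w_y$ and $w(o_v)\ge\delta w_y$.*
- **(B4)** *A light trigger $s$ with owner $y$ is the first slot where $y$ waits and $w(o_s)<\delta w_y$. Moreover, $\pi_s\ge\lambda w_y$ and no pinned packet waits at $s$.*
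- **(B5)** *If $y$ waits at $s$ and $w(o_s)<\delta w_y$, some trigger $s^*\le s$ has an owner of weight at least $w_y$.*
- **(B6)** *$\mathrm{OPT}(\hat{\mathcal J})\le w(o)+\sum_{y\text{ pinned}}\pi(y)$.*

The proof is in Appendix A.2.

**Step 2: repairs.** Slot $s$ has an *allowance* $\gamma_s$, equal to $\delta w(o_s)$ if $o_s$ is unpinned and to $(\kappa-\delta)\pi_s$ if it is pinned. The budget $b$ starts at $b_0=\sum_s\gamma_s$. We use the following terms.

- Slot $s$ is *vacant* if $o_s$ was rushed at an earlier slot. Set $\nu_s=\pi_s$ if $s$ is vacant, and $\nu_s=w(o_s)$ otherwise.
- Packet $y$ is *urgent* at $s$ if it waits at $s$, has not yet been rushed, and $\delta w_y>\nu_s$.
- A packet is *special* if it is pinned or its own slot is a light trigger.

> **Algorithm 2: Repair.** For $s=1,\dots,T$, choose the packet $\sigma_s$ by the first rule that applies.
>
> 1. If some packet is urgent, let $y$ be the heaviest one.
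>    - If $s$ is vacant, send $y$ (a *free rush*).
>    - Otherwise, if $2\nu_s\le b$, send $y$, *drop* $o_s$, and subtract $2\nu_s$ from $b$ (a *paid rush*).
>    - Otherwise send $o_s$ (the rush is *refused*).
> 2. If $s$ is vacant, idle. Otherwise, if $b<0$, send $o_s$.
> 3. Let $c$ be the $\prec$-first among $o_s$ and the pending guards heavier than $o_s$. Let $x$ be the heaviest pending outsider with $x\prec c$. Let $m_s=\min\{\nu_s,w(o_{d_c})\}$.
>    - If $x$ does not exist or $w_x\le\kappa\nu_s$, send $c$.
>    - Otherwise, if a special packet that has not yet vetoed waits at $s$ and weighs more than $\pi_s$, one such packet *vetoes*. Send $o_s$.
>    - Otherwise, if $2(m_s-w_x)\le b$, send $x$, make $o_s$ the *guard* of $s$, and subtract $2(\nu_s-w_x)$ from $b$ (a *swap*).
>    - Otherwise send $c$ (the swap is *refused*).
>
>    Whenever a guard $c$ is sent, $o_s$ takes over its role as guard.

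A guard is an unsent packet that compensates for a swap if the adversary sends $x$ late. Vetoes serve only to control the interaction of swaps with rushes.

**Step 3: execution.** Follow $\sigma$ as long as the arrivals are as predicted. At the first slot with different arrivals, or after slot $T$, switch to Restart with the packets left pending by $\sigma$.

There is one adjustment. At most one swap makes $b$ negative. If this happens, take the packet $c$ from that application of Rule 3. In slot $d_c$, send $c$ and discard $\sigma_{d_c}$, unless we have already switched.

### 3.2 Analysis of the algorithm

We record some basic facts, and then prove consistency and robustness.

**Lemma 3.3.**

1. *If $y$ waits at $s$, then $\pi(y)\le\pi_s$. If it is urgent there, then $\pi_s<\delta w_y$. A pinned packet can be urgent only at a vacant slot.*
2. *Suppose a swap at $s$ sends $x$. Every packet $g$ that serves as its guard is unpinned and satisfies $x\prec g$ and $\pi_s\le w_g\le\nu_s$. For $v$ in the window of $g$, we have $\kappa w_g<w_x\le\pi_s\le\pi_v$.*
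3. *If $\pi_s\le\kappa\nu_s$, Rule 3 sends $o_s$ without a veto. A pinned packet is either rushed for free or sent in its own slot.*
4. *The packet of a light trigger is never urgent. The trigger's owner can be rushed before the trigger only for free.*

*Proof.* Part 1 follows from (B1)–(B3).

For part 2, a swap has $\pi_s\ge w_x>\kappa\nu_s$. So $o_s$ is unpinned, and the claims hold for it. If $o_v$ later replaces a guard $g$, then $g\prec o_v$ and $\kappa\nu_v<\kappa w_g<\pi_v$. So $o_v$ is unpinned, and (B1) and (B2) preserve the claims.

If $\pi_s\le\kappa\nu_s$, no pending outsider weighs more than $\kappa\nu_s$. By part 2, no pending guard is heavier than $o_s$. Together with (B3), this gives part 3.

A light trigger has $w(o_s)<3\kappa\pi_s$ by (B4), so $\delta w(o_s)<\pi_s$. Part 4 now follows from part 1 and (B4). ∎

**Lemma 3.4.** *The algorithm is $(2/\beta)$-consistent.*

*Proof.* Each paid rush or swap loses half of what it subtracts from the budget. A free rush or a change of guard loses nothing. So $2w(\sigma)\ge2w(o)-b_0+b$, where $b$ is the final budget.

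A pinned packet has $\delta w_y-\beta\pi(y)=(\kappa-\delta)\pi(y)$. Hence (B6) gives $2w(o)-\beta\,\mathrm{OPT}(\hat{\mathcal J})\ge b_0$, and
$$2w(\sigma)-\beta\,\mathrm{OPT}(\hat{\mathcal J})\ge b.$$
This suffices if $b\ge0$.

Otherwise, let the swap at $s$ make $b$ negative, and put $d=d_c$. Then $m_s=w(o_d)<\nu_s$, so $d>s$. Nothing more is subtracted, so $b\ge-2(\nu_s-m_s)$. Since $\delta w(o_d)\le\kappa\nu_s<\pi_s\le\pi_d$, the packet $o_d$ is never rushed. Rule 3 is not used again, so $\sigma_d=o_d$ and $c$ remains pending until $d$. The adjustment gains $w_c-m_s\ge\nu_s-m_s$, which covers the deficit. ∎

**Theorem 3.5.** *The algorithm is $\beta$-robust.*

*Proof sketch; full proof in Appendix A.3.* Lemma 3.1 bounds $\beta\,\mathrm{ALG}-\mathrm{OPT}(\mathcal J)$ from below by an expression $R$ that involves only packets released before the switch. We split $R+b$ into nonnegative slot balances. If no choice of the free terms makes $R\ge0$, these balances total less than $b$. This rules out almost every way of exploiting a refusal. A second split, of $R$ alone, then gives $R\ge0$. ∎

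Combining the two bounds gives the main result. All steps take time polynomial in the number of packets and the horizon.

**Theorem 3.6.** *For every $\beta\in[\sqrt3,2]$, online packet scheduling with deadlines has a deterministic algorithm that is $(2/\beta)$-consistent and $\beta$-robust.*

## 4 Lower bound

The following known bound shows that Theorem 3.6 is optimal.

**Proposition 4.1** (Liang, Stein and Wei [10])**.** *A deterministic $(1+\alpha)$-consistent algorithm has robustness at least $2/(1+\alpha)$.*

Below $\sqrt3$, an algorithm can be forced to swap and then to rush, and it cannot afford both.

**Theorem 4.2.** *For $1<\beta<\sqrt3$, every deterministic $\beta$-robust algorithm has consistency at least*
$$\frac{\beta^2-2\beta+3}{3(\beta-1)}=\frac2\beta+\frac{(2-\beta)(3-\beta^2)}{3\beta(\beta-1)}.$$

The proof is in Appendix B. Both lower bounds use windows of at most two slots. So for $\beta\ge\sqrt3$, arbitrary deadlines are no harder than that special case.

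## 5 Summary and open problems

The best consistency of a deterministic $\beta$-robust algorithm is $2/\beta$ for $\sqrt3\le\beta\le2$, and it is strictly larger than $2/\beta$ below $\sqrt3$.

The exact trade-off on $[\phi,\sqrt3)$ remains open. In particular, we do not know whether a $\phi$-robust algorithm can have consistency below $\phi$. Our algorithm also abandons the prediction at its first error, so it lacks a smoothness guarantee of the kind given in [10]. It would be useful to know how much smoothness is compatible with the optimal trade-off, and how randomization changes that trade-off.

## Appendix A. Missing proofs in Section 3

### A.1 Proof of Lemma 3.1

We may use one horizon throughout, by extending each plan with one dummy per additional slot. We use symmetric basis exchange [3]: for bases $Y,Y'$ and $j\in Y\setminus Y'$, some $e\in Y'\setminus Y$ makes both $Y-j+e$ and $Y'-e+j$ bases.

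Counting deadlines shows that, for $j\in P$ and $e\notin P$,
$$P-j+e\text{ is a basis}\iff d_j\le d_e^+. \tag{3}$$
The same holds for any basis, with its own tight slots. It follows that $w_e\le L(d_e)$ for $e\notin P$, and that $q_j\le L(d_j)\le w_j$ for $j\in P$. The level $L(\tau)$ is nonincreasing in $\tau$. If $g,j\in P$ and $d_g\le d_j^+$, then $q_g\ge q_j$ and $L(d_g)\ge L(d_j)$.

**Notation for slot $t$.** Put
$$w=w_p,\quad q=q_p,\quad \mu=L(d_p),\quad \ell=L(t),\quad M=\delta w+\kappa q.$$
Let $f\in P$ attain $L(t)$. Since $f$ was a candidate for $p$, we have $q\le\mu\le\ell\le M$.

Let $z$ be a new dummy with deadline $t$, and let $P_1=P-f+z$. If $d_p\le t^+$, then $q=\mu=\ell$, and we set $P_2=P-p+z$. Otherwise set $P_2=P_1-p+\rho'$, where $\rho'$ is the modified $\rho$. By (3), $P_1$ and $P_2$ are bases. Every tight slot of $P$ is tight in both.

**Levels never decrease over time.** By (3) and the greedy property of matroids, $L(\tau)$ is the largest threshold such that the pending packets of at least that weight span a new packet with deadline $\tau$. So arrivals do not decrease it. After slot $t$, for $\tau>t$, the packets of $P_2-z$ with deadline at most $\tau^+$ fill the slots $t+1,\dots,\tau^+$. They all weigh at least $L(\tau)$, so sending $p$ does not decrease it either.

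**Payments.** Fix a schedule of $A$ that sends $a$ in slot $\tau_a$. The *excess* of $a$ is the positive part of its true weight minus $L(\tau_a)$. It never increases. Once a pending packet is outside the plan, its excess and that of its phantom are zero. In particular, this holds for modified packets.

We pay for $A$ as follows. When Restart sends $p$, we pay the excesses of $p$ and its phantom, if they are in $A$ at later slots. In slot $\tau_a$, before Restart moves, we pay the rest of the weight of $a$.

For pending $j$, let $\xi_j$ be its excess if $j\in A$ and it is still unpaid, and let $\xi_j=0$ otherwise. Define $h_j=\kappa w_j-\xi_j$. Then $h_j=\kappa w_j$ outside $P$, and
$$L(d_j)-\delta w_j\le h_j\le\kappa w_j\qquad(j\in P).$$

Pad $X$ with dummies to a basis. We maintain it as a basis, with potential $h(X)=\sum_{j\in X}h_j$. The potential starts at $\kappa w(X)$ and ends at zero. Rising levels only increase it. The *cost* of an operation is its payment plus the decrease in potential.

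Slot $t$ raises one weight by $\mu-q$, so $G\ge\sum_t(w-\mu+q)$. It suffices to show that slot $t$ costs at most $\beta(w-\mu+q)$. There are four operations.

**(i) Pay for the packet of $A$ in slot $t$.** This costs at most $M$. If its excess is zero or already paid, we pay at most $\ell$. Otherwise it is an unmodified $j\in P$ or the phantom of one. The phantom costs $\delta w_j\le M$.

For $j$ itself, we pay $w_j$, and $h_j$ rises by $w_j-\ell$ to $\kappa w_j$. If $j\in X$, the cost is $\ell$. Otherwise, exchange with $P$ puts $j$ into $X$ in place of some $e\notin P$ with $w_e\le q_j$. The cost is then at most $\delta w_j+\kappa q_j\le M$.

**(ii) Put $z$ into $X$.** Exchange with $P_1$ removes $f$ or a packet outside $P$. This costs at most $\kappa\ell\le\kappa M$.

**(iii) Remove $\rho$ from $X$, and pay for the phantom of $p$.** Suppose $\rho$ is defined and lies in $X$. Replacing it by a dummy costs $\kappa q$. Alternatively, exchange with $P_1$ replaces it by some $g\in P$ with $d_g\le d_\rho^+$. Then $L(d_g)\ge q_g\ge q$, and the choice of $p$ gives $\delta w_g\le\delta w$. Thus $h_g\ge q-\delta w$. So removing $\rho$ costs at most $\min\{\kappa q,\delta(w-q)\}$.

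The phantom costs at most $\max\{0,\delta w-\mu\}$. Since $\mu\ge q$, the two costs total at most $\delta(w-q)$.

**(iv) Pay $\xi_p$ and remove $p$ from $X$.** We show that this costs at most $w-\beta\mu+\kappa q$.

If $\rho$ is defined, first insert $\rho'$ into $X$ by exchange with $P_2$. If this removes $p$, the whole operation costs $\kappa(w-\mu)$. That is within the bound because $\mu\le M$. Otherwise, by (3), it removes a packet outside $P$ of weight at most $q$, and gains at least $\kappa(\mu-q)$. If $\rho$ is undefined, then $\kappa(\mu-q)=0$.

It remains to dispose of $p$ at cost at most $w-\mu$. If $p\notin X$, we only pay $\xi_p\le w-\mu$. If $p\in X$, exchange with $P_2$ replaces it by some $g\in P$ with $d_g\le d_p^+$. As before, $h_g\ge\mu-\delta w$. The cost is $\xi_p+h_p-h_g\le w-\mu$.

Now $X-z$ is a basis for slot $t+1$. The total cost is at most $\beta M+\delta(w-q)+w-\beta\mu+\kappa q$. Subtracting it from $\beta(w-\mu+q)$ leaves
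$$(\beta\kappa-1-\delta)(w-q),$$
which is nonnegative by (1). ∎

### A.2 Proof of Lemma 3.2

By Hall's theorem, a set is feasible exactly when no interval $I$ contains more than $|I|$ of its windows. The union of overlapping or adjacent full intervals is full. So a packet can be added exactly when its window has an unfrozen slot, and pinning to an unfrozen slot preserves feasibility. Frozen slots stay frozen.

In every schedule of $S$, the frozen slots hold exactly the packets whose current windows are entirely frozen. So the assignment after each event is possible. The dummies ensure that every slot eventually freezes.

Property (B1) and the price bounds in (B2)–(B4) follow from the order of events. The statements about $w(o_v)$ in (B3) and $w(o_s)$ in (B4) follow from the choice of slot at a second event.

For the rest of (B2), let $y$ wait at $s$. Slot $s$ freezes no later than the own slot of $y$, and strictly earlier if $y$ is pinned. If they freeze together, canonical order gives $o_s\prec y$. Otherwise the own slot of $y$ lies beyond the window of $o_s$, and again $o_s\prec y$.

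Suppose $y$ waits at $s$, and at its second event $s$ is unfrozen or holds a packet lighter than $\delta w_y$. Then the slot found by this event is at most $s$ and does not hold $y$. So after the event there is a trigger at or before $s$. This proves (B5). It also prevents a lighter packet from being pinned at $s$, which completes (B3).

Consider a light trigger $s$. A packet pinned after its creation is pinned before $s$. A packet pinned earlier weighs at least as much as the owner, so by (B3) it cannot wait at $s$. This completes (B4).

Finally, set $u_j=0$ for outsiders, $u_j=w_j$ for pinned packets, and $u_j=w_j-\pi(j)$ for the rest. Then $u_j\ge0$, and $w_j\le u_j+\pi_s$ throughout the window of $j$. Hence $\mathrm{OPT}(\hat{\mathcal J})\le\sum_ju_j+\sum_s\pi_s$, which is (B6). ∎

### A.3 Proof of Theorem 3.5

Suppose the algorithm follows $\sigma$ through slot $t$ and then switches. The adjustment in Step 3 can only increase its gain, and it does not change the packets passed to Restart. We therefore ignore it. Rushes, swaps, vetoes and refusals below are those in slots up to $t$, and $b$ is the budget after slot $t$.

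Let $O$ be an optimal schedule for $\mathcal J$ in canonical order, and let $a_v$ be its packet in slot $v$. Define:

- $Z$, the packets that $O$ sends by slot $t$;
- $U$, the packets that $\sigma$ sends by slot $t$;
- $Q$, the packets $o_\tau$ with $\tau>t$ that have not been rushed.

A packet released by $t$ is *held* if $O$ sends it after $t$.

A slot $v\le t$ is *regular* if it is not vacant, has no rush, and $o_v$ is unpinned. In a regular slot, $\sigma_v\preceq o_v$. Canonical order and (B2) give the following fact.

> **(N)** If $v$ is regular and $O$ sends $\sigma_v$ after $v$, then $a_v\prec\sigma_v$, and $a_v$ does not wait at $v$.

A *ghost slot* is a slot after $t$ in which $O$ sends a packet of $U$. We apply Lemma 3.1 with $X=Q\cap Z$, and with $A$ the packets outside $U$ that $O$ sends after $t$. We may add to $A$ one *filler* per ghost slot, subject to deadlines. Fillers must be distinct, and they are of two kinds.

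- The phantom of a pending packet $j$ has value $\delta w_j$.
- A pending packet $j$ that is not held has value $w_j$. If $j\in Q\cap Z$, it must leave $X$, and its value is only $\delta w_j$.

The lemma gives $\beta\,\mathrm{ALG}-\mathrm{OPT}(\mathcal J)\ge R$, where
$$R=\kappa w(U)+w(U\setminus O)-w\big(Z\setminus(U\cup Q)\big)-\delta w(Q\cap Z)+(\text{value of the fillers}). \tag{4}$$
**Assume, for a contradiction, that $R<0$ for every choice of fillers.**

We distribute (4) among the slots in two ways, with the following common conventions.

The *home* of a packet in $U$ is the slot that sends it. The home of an unsent guard is the swap it guards. The home of any other base packet is its own slot. Apart from filler values, which we assign explicitly, the terms of (4) that involve a packet go to its home.

A slot that rushes $y$ transfers $\pi(y)$ to the own slot of $y$. Each slot $v\le t$ in which $O$ is busy pays a *toll* to the home of $a_v$. The toll of an unsent outsider is its weight, and it cancels that packet's term in (4).

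#### The first account: $R+b$

Slot $s$ also receives $\gamma_s$, except that the allowance of a rushed packet goes to the slot that rushes it. Each slot bears what it subtracted from the budget.

The toll at $v$ is $w(a_v)$ for an outsider, $\delta w(a_v)$ for a pinned packet of $Q$, and $\pi_v$ otherwise. Only a pinned packet can have a toll above $\pi_v$. By (B3), the toll is at most $\nu_v$, except at a free rush of some $y$, where it is at most $\delta w_y$.

The *rebate* of $s$ is $w(\sigma_s)$ if $O$ never sends $\sigma_s$. It is the toll received for $\sigma_s$ if $\sigma_s\in Z$, and zero if $\sigma_s$ is held. So an outsider that is not held has a rebate equal to its weight. An unpinned base packet that is not held has a rebate of at least its price.

We now make every balance nonnegative.

**(a) Regular slots without a swap.** The balance is at least $\nu_s-\text{toll}+\text{rebate}$. It is nonnegative even without the rebate.

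**(b) Vacant slots and pinned packets.** An idle vacant slot has $\pi_s-\text{toll}\ge0$. A slot that rushes $y$ for free, or sends a pinned $y$, has at least $(\kappa-\delta)w_y\ge\delta w_y$. If $y$ is unpinned, its allowance raises this to at least $2\delta w_y$.

**(c) Paid rushes.** Let $s$ rush $y$. Both $y$ and $o_s$ are unpinned. The dropped packet costs at most $\nu_s-\pi_s$ after its toll is received. So the balance is at least
$$w_y-(\beta+1)\nu_s+(\pi_s-\text{toll})+(\text{rebate}-\pi(y)). \tag{5}$$
By (1), $w_y-(\beta+1)\nu_s\ge\delta w_y$. Also, (5) is at least $w_y-(\beta+2)\nu_s\ge2\delta w_y-2\nu_s>0$.

**(d) Slots $\tau>t$.** If $o_\tau$ was rushed, or is an unpinned packet of $Q\cap Z$, the balance is at least $\pi_\tau$. Otherwise it is $\gamma_\tau$. By (2), it is always at least
$$\min\{\delta w(o_\tau),\ \delta\pi_\tau/\kappa\}\ge\delta\pi_\tau. \tag{6}$$

**(e) Swaps.** Let $s$ send $x$, and let $g$ be its guard after slot $t$. Omit the subscript $s$. The slot starts with $\kappa w_x+\delta\nu-2(\nu-w_x)$. If $g\in Z$, the guard costs at most $w_g-\pi\le\nu-\pi$. We first reach a balance of at least $\pi-\text{toll}$.

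- *$x$ is not held.* Its rebate is $w_x$. The balance exceeds $\pi-\text{toll}$ by at least $(\kappa+3)w_x-(\kappa+2)\nu\ge(\kappa^2-2\delta)\nu\ge0$.
- *$x$ is held and $g$ is not.* Fill the ghost slot of $x$ with $g$, which is possible because $x\prec g$. The value $w_g\ge w_x$ replaces the rebate.
- *Both are held.* Fill the ghost slot of $x$ with the phantom of $g$. Also *draw* $\delta\pi$ from each of the two slots in which $O$ sends $x$ and $g$. These lie in the window of $g$, so by (6) they can pay. The balance exceeds $\pi-\text{toll}$ by at least $(\kappa+2)w_x-\beta\nu-(1-3\delta)\pi\ge\delta^2\nu$.

This suffices unless $a_s$ is a pinned $y\in Q$ with $\delta w_y>\pi$. In that case $\pi>\kappa\nu\ge\kappa\delta w_y$, so the shortfall is at most $\delta^2w_y$. Since there was no veto at $s$, the packet $y$ vetoed at an earlier slot $u$. If $o_u$ is held, fill its ghost slot with the phantom of $y$, using $o_u\prec y$. Otherwise take the rebate of $u$, which is at least $\pi_u\ge\lambda w_y\ge\delta^2w_y$. Either choice covers the shortfall.

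All balances are now nonnegative. Our assumption therefore implies:

> **(S)** The balances, together with the value of any further fillers, total less than $b$.

In particular $b>0$, so the budget has not been negative by slot $t$. We derive three more consequences.

**Claim A.1.** *No slot $s$ refuses a swap while $\sigma_s$ is held and $a_s$ is an outsider pending at $s$.*

*Proof.* Suppose $s$ does, and let $c=\sigma_s$ and $x$ be as in Rule 3. By (N), $w(a_s)\le w_x$. So $s$ has balance at least $\nu_s-w_x$.

If a swap draws from slot $d_c$, move that draw to the ghost slot of $c$. This slot has no other draw, and it also lies in the window of that swap's guard. Since $\pi_{d_c}\ge\pi_s>\kappa\nu_s$, slot $d_c$ now has at least $\delta m_s$ by (6).

As $w_x>\kappa m_s$, the two balances total at least $2(m_s-w_x)>b$. This contradicts (S). ∎

**Claim A.2.** *Let $y$ be urgent at a slot $s$ that refuses a rush. Then $y\in Q$, and the first account leaves at most one ghost slot in $(t,d_y]$ unfilled.*

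*Proof.* The packet $y$ is unpinned, and the budget at $s$ is less than $2\nu_s<2\delta w_y$. A later rush of $y$ would contradict (S), by (b) or (c). For a paid rush at $v$, note that the budget also falls by $2\nu_v$.

Suppose instead that the own slot $v$ of $y$ is at most $t$. A rush at $v$ is unaffordable, and $\pi_v<\delta w_y$. So $v$ sends $y$ without a veto. If the toll is at most $\pi_v$, the balance is at least $\kappa w_y\ge2\delta w_y$. Otherwise $a_v$ is pinned and waits at $v$. Then the toll is at most $3\kappa\pi_v$ by (B3), and the rebate is at least $\pi_v$ by (N). Since $3\kappa-1\le\beta$, the balance is at least $(1-\beta\delta)w_y\ge2\delta w_y$. Both cases contradict (S), so $y\in Q$.

Now suppose two ghost slots in $(t,d_y]$ are unfilled. Put the phantom of $y$ in one. If $y$ is not held, put $y$ in the other. If $y$ is held, its own slot has $\delta w_y$, less a draw of at most $\delta\pi(y)$. One of the two ghost slots differs from that slot and has no draw, so it has at least $\delta\pi(y)$. In both cases we have found $2\delta w_y>b$, contradicting (S). ∎

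Call $s$ *critical* if it refuses a rush, $a_s$ is urgent at $s$, and $\delta w(a_s)>\kappa(\nu_s+\pi_s)$.

**Claim A.3.** *There is at most one critical slot $s$. It satisfies $\delta w(a_s)\le3\kappa\pi_s$, and $O$ sends $o_s$ in a slot $s'<s$ that has no swap.*

*Proof.* Let $s$ be critical and $y=a_s$. By Claim A.2, $y\in Q$, so the toll of $s$ goes to the own slot $\tau>t$ of $y$. Cancel this toll.

If a swap draws from $\tau$, cancel both of its draws and replace its phantom filler by $y$ itself. This is possible because $O$ sends the swap's outsider before its guard, so the ghost slot is at most $\tau$. The bound in (e) still holds: it used only $3\delta\pi$ from the phantom and the draws, and $\delta w_y>\pi_\tau\ge\pi\ge3\delta\pi$.

Do this for every critical slot. All balances remain nonnegative, and each critical slot $s$ has at least $\nu_s+\text{rebate}$, where $\nu_s>b/2$. By (S), there is only one, and its rebate is less than $\nu_s$. With (N), this means that $O$ sends $o_s$ in a slot $s'<s$, and that
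$$\pi_s\le\pi_{s'}<\nu_s.$$
Slot $s$ has at least $\nu_s+\pi_s$. So finding a further $\nu_s-\pi_s$ contradicts (S).

By (B5), there is a trigger $s^*\le s$ with an owner $y^*$ at least as heavy as $y$. Suppose $s^*<s$. If $y^*$ is pinned or was rushed for free, (b) supplies $\delta w_{y^*}>\nu_s$. Otherwise $s^*$ is a light trigger at which $y^*$ is urgent. It is not vacant, and by (B4) its toll is at most $\pi_{s^*}$. There are three cases.

- *Slot $s^*$ rushes a packet $y'$.* Then $w_{y'}\ge w_y$. If $y'$ is not held, the rebate is at least $\pi(y')$. If it is held, its window contains $s$, so $\pi(y')\le\pi_s$. Thus (5) supplies at least $\delta w_{y'}-\pi_s>\nu_s-\pi_s$.
- *Slot $s^*$ refuses, and $o_{s^*}$ is not held.* Its balance is at least $\nu_{s^*}>b/2$, and $s$ also has more than $b/2$.
- *Slot $s^*$ refuses, and $o_{s^*}$ is held.* By Claim A.2, $y^*$ is pending. Its phantom fills the ghost slot of $o_{s^*}$, with value more than $\nu_s$.

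Each case contradicts (S). So $s^*=s$, this slot is a light trigger, and $o_s$ is special. By (B4), $\delta w_y\le3\kappa\pi_s$. Since $s$ is critical, it follows that $\nu_s<2\pi_s$.

Finally, suppose $s'$ has a swap. The packet $o_s$ waits there and weighs more than $\pi_{s'}$, so it vetoed at an earlier slot $u$. We have $o_u\prec o_s\prec y$. If $o_u$ is held, the phantom of $y$ fills its ghost slot, with value more than $\nu_s$. Otherwise $u$ has an unused rebate of at least $\pi_u\ge\pi_s>\nu_s-\pi_s$. Both cases contradict (S). ∎

#### The second account: $R$

We start again with no fillers, allowances or budget deductions. The toll for $j=a_v$ is given by the first row that applies.

| Packet $j$ | Toll |
|---|---|
| $o_s$, for the critical slot $s$ | $2\kappa\pi_s$ |
| an unsent outsider | $w_j$ |
| a packet of $Q$ | $\delta w_j$ |
| an unsent guard | $\kappa w_j$ |
| a dropped packet | $\kappa\pi(j)$ |
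| a rushed packet, a pinned packet, or $\sigma_v$ | $0$ |
| $\sigma_s$ with $s<v$ | $\kappa\pi_s$ |
| $\sigma_s=o_s$ with $s>v$ | $\max\{\delta\nu_s,\kappa\pi_s\}$ |
| $\sigma_s\ne o_s$ with $s>v$ | $\kappa\nu_s$ |

By (B1), (B2) and Lemma 3.3(2), every toll is of one of three kinds:

- **(T1)** It is at most $\pi_v$.
- **(T2)** It equals $\delta w_j$, where $j$ waits at $v$ and has not been rushed.
- **(T3)** It is the single toll in the first row. Then it is at most $2\kappa\pi_v$, the packet $j$ waits at $v$, and $v$ has no swap.

For the seventh row, note that $\sigma_s\preceq o_s$, so $v$ lies in the window of $o_s$. In the last row, $j$ is an outsider heavier than $\kappa\nu_s$ or a former guard heavier than $\nu_s$.

**Slots that are not regular.** A slot $v$ that rushes $y$ sets aside $\delta w_y$, which covers a toll of kind (T1) or (T2). After a paid rush, it has at least
$$\kappa w_y-\delta w_y-(\nu_v-\kappa\pi_v)-\pi_v\ \ge\ \kappa\delta w_y-\delta\pi_v\ \ge\ (\kappa-\delta)\pi_v$$
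left. After a free rush, by (2), it has at least
$$(\kappa-\delta)w_y\ge\delta w_y+(\kappa-\delta)\pi_v$$
left. An idle vacant slot receives its price, which covers (T1) and (T2).

Since $2\kappa=1+(\kappa-\delta)$, the amount $(\kappa-\delta)\pi_v$ covers the rest of the toll (T3), if that toll occurs at $v$ or at the slot that $v$ vacates.

A slot that sends its own pinned packet $y$ receives $\kappa w_y$ and pays at most $\delta w_y$.

So all these balances are nonnegative. Moreover, a slot that rushes $y$ for free or sends a pinned $y$ keeps a *reserve* of $\delta w_y$.

**Regular slots.** Without a swap, $v$ starts with at least $\kappa\nu_v$. With a swap that sends $x$ and has guard $g$, it starts with at least
$$\kappa w_x-\delta w_g\ge(\kappa^2-\delta)\nu_v\ge\delta\nu_v,$$
where the term $\delta w_g$ arises only if $g\in Z$. We distinguish cases by when $O$ sends $\sigma_v$.

1. *In slot $v$.* The toll is zero.

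2. *Before $v$, or never.* The income reaches at least $\nu_v$. Without a swap, it also reaches $\kappa(\nu_v+\pi_v)\ge2\kappa\pi_v$. This covers (T1), (T3), and (T2) when $a_v$ is not urgent. If $a_v$ is urgent, then $v$ refuses a rush, and $\kappa(\nu_v+\pi_v)$ suffices unless $v$ is critical. A critical slot has income $\kappa\nu_v+2\kappa\pi_v\ge3\kappa\pi_v$, which suffices by Claim A.3.

3. *In $(v,t]$.* By (N), the toll is of kind (T1). The income is at least $\delta\nu_v+\kappa\pi_v\ge\pi_v$.

4. *After $t$, where $v$ uses Rule 3 without a veto.* By (N), $a_v\prec\sigma_v\preceq c\preceq o_v$, and $a_v$ does not wait at $v$. So $a_v$ was sent or dropped before $v$, or is a guard pending at $v$, or is an outsider pending at $v$. In the first case its toll is at most $\kappa\pi_v$. In the second, the choice of $c$ gives $w(a_v)\le\nu_v$, so the toll is at most $\kappa\nu_v$. In the third, the toll is at most $w(a_v)\le w_x$, with $x$ as in Rule 3.

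   Without a swap, Claim A.1 therefore bounds the toll by $\kappa\nu_v$. With a swap, the toll is at most $w_x$. Fill the ghost slot of $x$ with $g$ if $g\in Z$, and with the phantom of $g$ otherwise. The income becomes at least $\kappa w_x+\delta w_g\ge w_x$.

5. *After $t$, where $v$ refuses a rush or has a veto.* By (N), the toll is at most $\pi_v$. So the shortfall is at most $\delta\pi_v$, and the ghost slot of $o_v$ is still unfilled.

**Covering the shortfalls in case 5.** Each phantom used below belongs to a pending packet that follows $o_v$ in the order $\prec$. It therefore fits in the ghost slot of $o_v$.

- *Slot $v$ refuses to rush $y$.* By Claim A.2, $y\in Q$. Use its phantom.
- *A pinned $y$ vetoes at $v$.* Use its phantom if $y\in Q$. Otherwise use the reserve of the slot that sent $y$.
- *The packet $o_s$ of a light trigger with owner $y^*$ vetoes at $v$.* If $s>t$ or $o_s$ was dropped, use the phantom of $o_s$. Otherwise, if $y^*$ was rushed before $s$, that rush was free, and we use its reserve. In the remaining case, $s$ refuses a rush while $y^*$ is urgent. Then $y^*\in Q$ by Claim A.2, and we use its phantom.

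Each packet named here weighs more than $\pi_v$, so each shortfall is covered.

Nothing is used twice. A special packet vetoes once, and a packet owns at most one trigger. Guards are neither dropped nor in $Q$, so their phantoms are different from those used here. By Lemma 3.3, no special packet is urgent at a refused rush. Finally, suppose the phantom of a packet $y$ that is urgent at a refused rush were needed twice. Its two ghost slots would lie in $(t,d_y]$. The first account fills only the ghost slots arising from swaps and from vetoes by pinned packets, so it leaves both unfilled. This contradicts Claim A.2.

It remains to consider slots after $t$. The tolls cancel the terms of $Q\cap Z$, so these balances are nonnegative too. Hence $R\ge0$ for this choice of fillers, contradicting our assumption. ∎

## Appendix B. Missing proofs in Section 4

*Proof of Theorem 4.2.* Keep $\kappa=\beta-1$ and $\delta=2-\beta$. Choose $1<g<1/\kappa$ and $y>(\beta+\kappa g)/\delta$. Give a $\beta$-robust algorithm the prediction
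$$\hat{\mathcal J}=\{(1,1,1),\ (1,2,g),\ (2,2,g),\ (2,3,y)\},$$
and let the arrivals follow it.

In slot 1, the algorithm must send the packet of weight 1. Otherwise the adversary releases nothing more. The algorithm then gains at most $g$, while the optimum is $1+g>\beta g$.

In slot 2, it must send the packet of weight $y$. Otherwise the adversary releases $(3,3,y)$. The algorithm then gains at most $1+g+y$, while the optimum is at least $g+2y>\beta(1+g+y)$.

So on $\hat{\mathcal J}$ itself, the algorithm gains $1+y$, while the optimum is $2g+y$. Let $g\to1/\kappa$ and $y\to(\beta+1)/\delta$. The ratio tends to
$$\frac{2/\kappa+(\beta+1)/\delta}{3/\delta}=\frac{\beta^2-2\beta+3}{3(\beta-1)}.\qquad∎$$
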